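\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pen}{\mathrm{pen}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Random threshold without a noise model: the exact asymptotic price of mimicking the best monotone rule from $m$ replicates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\paragraph{Abstract}

The random threshold of \cite{LL,KL} selects the significant terms among $n$ observations without modelling them, but it needs a model for the noise. We determine the cost of dropping this last model when each term is observed a fixed number $m\geq2$ of times, as in a group study. We assume that the observations are independent, that the replicates of a term have a common continuous distribution, that this distribution is the same for all null terms, and that $k\le n/2$ terms are non-null. Let $R^\star$ be the expected number of errors of the best coordinatewise increasing selection rule. We construct a rank procedure, with one accuracy parameter tending slowly to zero, whose risk is at most
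$$(\gamma_m+o(1))\,R^\star\,(k/R^\star)^{1/(2m-2)}$$
when $(\log n)^m\ll R^\star\ll k$. In the worst case, no procedure improves on the exponent or on the explicit constant $\gamma_m$. For Gaussian noise and positive means, the same procedure attains the Bayes risk up to a factor $1+o(1)$, provided $(\log n)^m\ll R^\star\ll n$.

\section{Introduction}

Lavielle and Lude\~na \cite{LL} and Keller and Lavielle \cite{KL} study the recovery of the non-zero means from
\begin{equation}\label{eq:original}
Y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the noise distribution is known, possibly up to a parameter. Their random threshold (RT) needs neither an error level nor a model for the significant terms. In \cite{KL} it is judged by the ratio of its classification risk to that of an oracle threshold, and this ratio is found to stay small in simulations. The method is then applied to a functional imaging (fMRI) study of 15 subjects, with a Gaussian model for the null scores.

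In such a study every term is observed once per subject, and one may hope that the replicates make the noise model unnecessary. We ask how close to the oracle one can get with no model for the signal, no model for the noise, and a fixed number of replicates.

For known noise the classification risk is well understood. False discovery rate (FDR) thresholding at a suitable level approaches the Bayes risk in sparse mixtures \cite{BCFG,NR}, and sharp minimax risks are given in \cite{BNST,ACR}. Work on unknown null distributions mostly keeps some structure, such as a location-scale family \cite{RV} or symmetry \cite{XFISW}.

Replicates have been used to remove this structure in two ways. The first lets their number $m$ grow. Optimal error exponents on finite alphabets are obtained in \cite{LNV}, and the permutation test of \cite{SCAH} reaches the detection boundary of exponential families when $m\gg(\log n)^3$. The second keeps $m$ fixed, and is the closest to our problem. If all non-null terms share one distribution, the resulting mixture is identifiable under mild conditions for $m\ge3$ \cite{HZ}. Rank methods for reproducible signals are proposed in \cite{LBHB,PLLG}, and Zhao and Nguyen \cite{ZN} control the FDR asymptotically under unknown nulls by using a product of marginal distributions. To our knowledge, the best achievable classification risk has not been determined for fixed $m$ and arbitrary distributions.

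This article determines it, for independent observations and relative to the best increasing rule, in the sparse regime where that rule makes few errors, but more than $(\log n)^m$. If the oracle misclassifies a number of terms equal to a small fraction $r$ of the number of non-null terms, the best fraction that can be guaranteed without a model is
$$2\,r^{1/2}\ \ (m=2),\qquad 1.206\ldots\,r^{3/4}\ \ (m=3),\qquad \gamma_m\,r^{1-1/(2m-2)}\ \ \text{in general}.$$
The loss comes from the terms that are large in exactly one replicate. We classify them with a capture--recapture bound, and the constant $\gamma_m$ comes from an extremal problem for polynomials.

Section~\ref{sec:setting} recalls the RT and defines the oracle risk. Section~\ref{sec:ext} gives the new procedure, its risk bound and the matching lower bound. Section~\ref{sec:gauss} shows that the price is not paid for Gaussian data with positive means, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

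\section{Original procedure and oracle risk}\label{sec:setting}

\subsection{Random threshold with a noise model}

In model (\ref{eq:original}), the RT uses the noise distribution to transform the null observations into exponential variables. For each candidate number of significant terms, it removes that many of the largest observations. It then compares the partial sums of the others with their conditional expectations under the null, and keeps the candidate with the smallest discrepancy. The comparison uses a fixed window in \cite{LL} and a varying window in \cite{KL}.

With one observation per term, some knowledge of the noise is indispensable. A uniform sample on $[0,1]$ may be pure noise. It may also be a mixture of noise on $[0,0.9]$ and of signal on $(0.9,1]$. The oracle threshold makes no error in either case, whereas any procedure makes at least $n/20$ errors on average in one of them.

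\subsection{Replicated observations}

Fix $m\ge2$. We observe $n\ge2$ rows $Y_i=(Y_{i1},\dots,Y_{im})$, under the following assumptions.
\begin{itemize}
\item[{\bf A1}] The $Y_{ij}$ are independent, and $Y_{ij}$ has an atomless distribution $P_i$ on $\R$.
\item[{\bf A2}] There are a distribution $P$ and a set $I\subset\{1,\dots,n\}$ of non-null rows such that $P_i=P$ for all $i\notin I$.
\item[{\bf A3}] The number $k=|I|$ is at most $n/2$.
\end{itemize}
The configuration $\theta=(I,P,(P_i)_{i\in I})$ is unknown and may depend on $n$. No moment, symmetry or location structure is assumed. The risk of a selector $\tilde I$ is $\E|\tilde I\triangle I|$.

The rule that selects the rows falling in a Borel set $A\subset\R^m$ has classification error and risk
$$c(A)=\sum_{i\notin I}\mathbf 1\{Y_i\in A\}+\sum_{i\in I}\mathbf 1\{Y_i\notin A\},\qquad R(A)=\E\,c(A).$$
Call $A$ \emph{increasing} if $y\in A$ and $y'\ge y$ coordinatewise imply $y'\in A$. The oracle risk is
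$$R^\star=R^\star(\theta)=\inf\{R(A):A\text{ increasing}\}.$$

The oracle thus knows the distributions, and chooses both a monotone statistic and its threshold. The statistic may be the mean, the median, the maximum, Fisher's combination of one-sided $p$-values, and so on. When the $P_i$ have increasing likelihood ratios with respect to $P$, $R^\star$ is the Bayes risk, that is, the minimum of $R(A)$ over all Borel sets. Rules that increase with the absolute values are covered by replacing $Y_{ij}$ with $|Y_{ij}|$.

\section{Extension to arbitrary noise and its properties}\label{sec:ext}

Throughout, with the convention $0^0=1$,
$$d=m-1,\qquad \alpha=1-\frac1{2d},\qquad \vartheta=\frac d{2d-1},\qquad \sigma=\sin\frac{\pi}{2d},$$
\begin{equation}\label{eq:const}
b_m=\sigma^2\,d\,(d-1)^{-(d-1)/d},\qquad
\gamma_m=m^{m/(2d)}\,\sqrt{b_m}\;\vartheta^{\vartheta}(1-\vartheta)^{1-\vartheta}.
\end{equation}
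For instance, $\gamma_2=2$, $\gamma_3\approx1.206$, $\gamma_4\approx0.884$ and $\gamma_{15}\approx0.272$. The procedure uses an accuracy parameter $\delta\in(0,1)$, and we put $\beta=\delta^m$.

\subsection{Counting the missed terms}

We first separate the bulk of the noise from its tail, and count the patterns in which rows leave the bulk.

\begin{enumerate}
\item Let $g$ be the smallest $x$ such that at least $n/4$ rows have no entry above $x$ and at most $\delta n$ rows have exactly one. Put $G=(-\infty,g]$. A row is \emph{isolated} if exactly one of its entries exceeds $g$.
\item For an interval $B\subset(g,\infty)$ and $1\le j\le m$, let
$$\hat a_j(B)=\binom mj^{-1}\#\{i:\ Y_i\text{ has $j$ entries in $B$ and $m-j$ in }G\}.$$
Let $\mathcal U$ be the set of polynomials $u(r)=\sum_{j=1}^mu_jr^j$ with $u\le1$ on $[0,\infty)$ and $\max_j|u_j|\le\beta$. Compute
\begin{align*}
\hat h(B)&=\max_{u\in\mathcal U}\sum_{j=1}^m(u_j-\beta|u_j|)\,\hat a_j(B)\ \ge0,\\
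\pen(B)&=(1+\sqrt\delta)\,\gamma_m\,\hat a_m(B)^{1-\alpha}\,\hat h(B)^\alpha+\beta^{-2}\hat h(B).
\end{align*}
\end{enumerate}

Think of an entry in $B$ as a capture of its row. If the captures are due to non-null rows, then $\hat h(B)$ is, up to sampling error, a lower bound on the number of non-null rows that never leave the bulk. The oracle misses these rows too. Quadratic polynomials give a regularized form of Chao's bound $\hat a_1^2/\hat a_2$ \cite{Chao}, and higher degrees correspond to the moment bounds of Mao and Lindsay \cite{ML}. Hence a large $\hat h(B)$ means either that the noise puts mass on $B$, or that the oracle risk is large.

\subsection{Selecting the significant terms}

\begin{enumerate}
\setcounter{enumi}{2}
\item For $x\ge g$, let $W(x)$ be the number of isolated rows whose largest entry exceeds $x$. If $m=2$, put $\hat\ell=0$. Otherwise put
$$\hat\ell=\Big\lfloor\max_{x\ge g}\Big\{W(x)-\max_{x'\ge x}\pen\big((x,x']\big)\Big\}\Big\rfloor\in\{0,\dots,W(g)\}.$$
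Select the $\hat\ell$ isolated rows with the largest maxima.
\item List the entries $Y_{ij}$ whose $m-1$ companions in row $i$ all lie in $G$, and delete the $\hat\ell$ largest. Let $m\hat n$ be the number of remaining entries and $\hat P$ their empirical distribution.
\item Let $D$ be the set of points of $\R^m$ with at least two coordinates above $g$. Among the increasing sets $A\subset D$, let $\hat A$ minimize
$$2\hat n\,\hat P^{m}(A)-\#\{i:Y_i\in A\},$$
where $\hat P^m$ is the product measure. Select also the rows in $\hat A$.
\end{enumerate}

We write $\hat I$ for the set of selected rows. In step 5 it suffices to consider unions of orthants $\{y\ge Y_i\}$, and we break ties by a fixed ordering of the sets of indices. Then $\hat I$ depends only on the ranks of the $nm$ entries.

Like the rule of \cite{KL}, step 3 examines every candidate threshold through a window of varying width. The comparison of candidates is in the spirit of Lepski's method \cite{Lep}. Step 5 minimizes an estimate of the classification error, as is done for known nulls in \cite{GW}. As in \cite{ZN}, the null counts are estimated by a product measure.

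\subsection{Risk bound and asymptotic optimality}

The first result is non-asymptotic, and requires no separation between null and non-null rows.

\begin{theorem}[Oracle inequality]\label{th:upper}
There are $\delta_0>0$ and $C$, depending only on $m$, such that for $\delta\le\delta_0$ and under {\bf A1}--{\bf A3},
$$\E|\hat I\triangle I|\le(1+C\sqrt\delta)\,\gamma_m\,k^{1-\alpha}H^\alpha+C\delta^{-2m}H,
\qquad H=R^\star+\delta^{-2m}(\log n)^m .$$
\end{theorem}

In particular, two replicates suffice to make $o(k)$ errors whenever some increasing rule does so and $k\gg(\log n)^m$. The next result shows that the leading term cannot be improved.

\begin{theorem}[Exact asymptotic price]\label{th:exact}
Let $(\log n)^m\ll l_n\ll h_n\ll k_n\ll n$, and let $\Theta_n$ be the set of configurations satisfying {\bf A1}--{\bf A3} with $k\le k_n$ and $R^\star\le h_n$. Then
$$\lim_{n\to\infty}\ \inf_{\tilde I}\ \sup_{\theta\in\Theta_n}\
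\frac{\E_\theta|\tilde I\triangle I|}{k_n^{1-\alpha}\,\big(R^\star(\theta)+l_n\big)^{\alpha}}=\gamma_m,$$
where the infimum is over all selectors, possibly randomized. The limit is unchanged if the distributions are known to belong to the family
\begin{equation}\label{eq:family}
P_{[r]}=\frac1{1+r}\,\mathrm{Unif}[0,1]+\frac r{1+r}\,\mathrm{Unif}[1,2],\qquad r\in[0,\infty],
\end{equation}
with a larger parameter for each non-null row than for the null rows.
\end{theorem}

The family (\ref{eq:family}) has monotone likelihood ratios, so $R^\star$ is then the Bayes risk. The fully nonparametric problem is therefore no harder, in the worst case, than a problem about coin tosses. The lower bound uses two mixtures with exactly the same distribution, and is not an effect of sampling error. One of them has both weak and strong non-null terms, like the bimodal example of \cite{KL}.

The price is due to the unknown noise. If $P$ is known, a simpler rule has risk at most $(1+C\delta+Ck/n)R^\star+C\delta^{-2m}(\log n)^m$; see the end of Appendix~\ref{app:upper}.

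The parameter $\delta$ does not have to be matched to the data. Any fixed $\delta\le\delta_0$ gives the optimal exponent, and the optimal constant up to a factor $1+C\sqrt\delta$. By Theorem~\ref{th:upper}, the choice $\delta=1/\log n$ attains $\gamma_m$ in Theorem~\ref{th:exact} as soon as $l_n\gg(\log n)^{3m}$ and $k_n/h_n\gg(\log n)^{4m(m-1)}$.

\section{Application to Gaussian group data}\label{sec:gauss}

The same procedure does much better than its worst case when a good rule relies on several replicates at once. Let $g_\delta$ be a point with $P(g_\delta,\infty)=\delta/(2m)$.

\begin{theorem}[Ratio close to one]\label{th:one}
There are $\delta_0>0$ and $C$, depending only on $m$, with the following property. Assume $\delta\le\delta_0$ and {\bf A1}--{\bf A3}. Let $A$ be an increasing set all of whose points have at least $\min(3,m)$ coordinates above $g_\delta$, and assume $R(A)\le\delta^{2m}n/2$. Then
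$$\E|\hat I\triangle I|\le(1+C\delta)R(A)+C\delta^{-4m}(\log n)^m .$$
\end{theorem}

For the Gaussian version of (\ref{eq:original}), such sets are nearly optimal.

\begin{corollary}[Gaussian noise on an unknown scale]\label{cor}
Let $Y_{ij}=\phi(\mu_i+\varepsilon_{ij})$, where $\phi$ is an increasing bijection of $\R$ and the $\varepsilon_{ij}$ are independent $\mathcal N(0,1)$. Assume $\mu_i>0$ on $I$, $\mu_i=0$ elsewhere, and $k\le n/2$. There are $\delta_0>0$ and $C$, depending only on $m$, such that if $\delta\le\delta_0$ and the Bayes risk satisfies $R^\star\le\delta^Cn$, then
$$\E|\hat I\triangle I|\le(1+C\delta)R^\star+C\delta^{-4m}(\log n)^m .$$
\end{corollary}

Hence the ratio of the risk to the Bayes risk is at most $1+o(1)$ when $(\log n)^m\ll R^\star\ll n$ and $\delta\to0$ slowly enough. This holds from two replicates on, for arbitrary positive means, although the procedure makes no use of normality.

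\section{Conclusion}\label{sec:conc}

Under {\bf A1}--{\bf A3}, a fixed number of replicates can replace the noise model of the RT. Against increasing rules, and when $(\log n)^m\ll R^\star\ll k\ll n$, the worst-case cost is asymptotically a factor $\gamma_m(k/R^\star)^{1/(2m-2)}$. In the same regime, the cost disappears for Gaussian noise with positive means.

These results are theoretical. We have not optimized $\delta_0$ or the remainder terms, and for large $m$ the leading term of Theorem~\ref{th:upper} dominates only when $k/R^\star$ is very large. Applications to imaging would also require dependent rows, null variances that change from row to row, and non-monotone statistics such as Student's. None of these is covered here. A natural next question is the exact price when $R^\star/k$ tends to a positive constant.

\appendix

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

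Constants $C$, and those implied by $O(\cdot)$, depend only on $m$ and may change from line to line. We take $\delta$ small enough in terms of $m$, and write $n_0=n-k\ge n/2$. For $S\subset\R^m$, let $\hat M(S)$ be the number of rows in $S$ and $V(S)$ the number of null rows in $S$. Their mean measures are $M=\sum_iP_i^m$ and $N=n_0P^m$. A \emph{box} is a product of intervals.

\subsection{Deviation bounds}

\begin{lemma}\label{lem:dev}
(i) There are $\Lambda=C\beta^{-1}\log n\ge1$ and an event $\Omega_n$ of probability at least $1-1/n$ on which, for all boxes $S$,
$$|\hat M(S)-M(S)|\le\beta\min\{\hat M(S),M(S)\}+\Lambda .$$
(ii) There is a random variable $Z\ge0$ with $\E Z\le C\delta^{-m-1}(\log n)^m$ such that almost surely, for all increasing $A$,
$$V(A)\le(1+C\delta)N(A)+Z .$$
\end{lemma}

\begin{proof}
(i) Cut $\R$ into $n$ intervals of mass one under $\sum_iP_i$. They generate at most $(n+1)^{2m}$ boxes, and every box lies between two of these whose $M$-masses differ by at most $2m$. Bernstein's inequality and a union bound give $|\hat M-M|\le(\beta M+\Lambda)/2$ on all boxes, with probability at least $1-1/n$. This implies $M\le2\hat M+\Lambda$, and the claim follows.

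(ii) Write each null entry as a non-increasing function of a uniform variable on $(0,1)$. Then $A$ becomes a decreasing set $A'\subset(0,1)^m$ of volume $P^m(A)$. Call \emph{cells} the products of the intervals $[e^{-l\delta},e^{-(l-1)\delta})$, for $1\le l\le L=\lceil\delta^{-1}\log n\rceil$. The union $A''$ of the cells that meet $A'$ satisfies $e^{-\delta}A''\subset A'$, so its volume is at most $e^{m\delta}P^m(A)$.

Let $V_Q$ be the null count of the cell $Q$. The inequality holds with $Z$ equal to $\sum_Q(V_Q-(1+\delta)\E V_Q)_+$ plus the number of null rows in no cell. Since $(x-a)_+\le x^2/(4a)$ and $\mathrm{Var}\,V_Q\le\E V_Q$, we have $\E Z\le L^m/(4\delta)+m$.
\end{proof}

By concavity of the minimum, (i) also holds for averages of box counts.

\subsection{Reduction to one threshold}

Fix an increasing set $A$ and a number $H$ such that
\begin{equation}\label{eq:H}
R(A)+\Lambda/\delta\le H\le\beta^2n .
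\end{equation}
Recall that $P(g_\delta,\infty)=\delta/(2m)$, and choose $\tau$ with
\begin{equation}\label{eq:tau}
n_0P(\tau,\infty)=2H(2m/\delta)^{m-1}\le C\delta H/\beta .
\end{equation}
By (\ref{eq:H}) this is possible, and $\tau>g_\delta$. Let $\Gamma$ be the set of points having $m-1$ coordinates at most $g_\delta$ and the remaining one at most $\tau$.

\begin{lemma}\label{lem:loc}
The sets $A$ and $\Gamma$ are disjoint, so that $\sum_{i\in I}P_i^m(\Gamma)\le H$. On $\Omega_n$,
$$g\le g_\delta,\qquad P(G^c)\le C\delta,\qquad \hat P(G^c)\le C\delta,\qquad |\hat n-n_0|\le C\delta n_0 .$$
\end{lemma}

\begin{proof}
If $A$ met $\Gamma$, it would contain an orthant of $N$-mass $2H>R(A)$, which is impossible.

Let $F$ and $F_i$ be the distribution functions of $P$ and $P_i$, and let $x\le g_\delta$. Then $\sum_IF_i(x)^m\le H$, and H\"older's inequality gives $\sum_IF_i(x)^{m-1}\le k^{1/m}H^{1-1/m}\le\beta n$. On $\Omega_n$, the numbers of rows with no entry and with one entry above $x$ are therefore
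$$n_0F(x)^m+O(\beta n)\qquad\text{and}\qquad mn_0F(x)^{m-1}(1-F(x))+O(\beta n).$$
Since $\beta\le\delta^2$, both conditions of step 1 hold at $g_\delta$, and so $g\le g_\delta$. At $x=g$ the first condition gives $F(g)^m\ge1/5$, and the second then gives $1-F(g)\le C\delta$. Finally, the list of step 4 consists of all entries of the $n_0(1+O(\delta))$ rows in $G^m$, and of at most $\delta n$ entries above $g$.
\end{proof}

From now on we work on $\Omega_n$. For an interval $B\subset(g,\infty)$ and $0\le j\le m$, put
$$s_j=\sum_{i\in I}P_i(B)^jP_i(G)^{m-j},\qquad v_j=n_0P(B)^jP(G)^{m-j}.$$
We omit $B$ from the notation. Lemma~\ref{lem:dev}(i) compares $\hat a_j$ with $s_j+v_j$. By Lemma~\ref{lem:loc},
\begin{equation}\label{eq:s}
s_0\le H,\qquad\text{and}\qquad ms_1\le H\ \text{ if }B\subset(g,\tau].
\end{equation}
For $j\ge2$ we have $v_j\le v_2=v_1^2/v_0\le C(\hat a_1+\Lambda)^2/n$. Together with step 1, this gives
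\begin{equation}\label{eq:aj}
\hat a_1\le\delta n,\qquad|\hat a_j-s_j|\le\beta s_j+C(\hat a_1^2/n+\Lambda)\quad(2\le j\le m).
\end{equation}
We shall also use that
\begin{equation}\label{eq:pos}
\sum_{j=0}^mf_jr^j\ge0\text{ for all }r\ge0\quad\Longrightarrow\quad\sum_{j=0}^mf_js_j\ge0 .
\end{equation}
To see this, take $r=P_i(B)/P_i(G)$, multiply by $P_i(G)^m$ and sum over $I$. The case $P_i(G)=0$ follows by continuity.

\subsection{An extremal polynomial}

The next lemma uses the classical construction of a polynomial oscillating under a positive weight (see \cite{KS} for the general theory). For our weight it leads to the Butterworth polynomial \cite{But}.

\begin{lemma}\label{lem:poly}
There is a real polynomial $q$ of degree at most $m/2$, with $q(0)=0$ and $q'(0)=1$, such that
\begin{equation}\label{eq:q}
q(r)^2\le\sigma^2(r+r^m),\qquad r\ge0 .
\end{equation}
There are points $0<y_1<\dots<y_{d-1}$ such that equality holds at $y_l$ for odd $l$, and $q(y_l)=0$ for even $l$. The coefficient of $r^m$ in $q^2$ is $\sigma^2$ if $d$ is odd, and $0$ if $d$ is even.
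\end{lemma}

\begin{proof}
Let $t_l=(2l-1)\pi/(2d)$ and $\mathcal B(x)=\prod_{l=1}^d(1+e^{\mathrm it_l}x)$. For real $x$ we have $|\mathcal B(x)|^2=1+x^{2d}$ and $\mathcal B(-x)=\overline{\mathcal B(x)}$. Thus $\mathrm{Im}\,\mathcal B$ is an odd polynomial, and its derivative at $0$ is $\sum_l\sin t_l=1/\sigma$. As $x$ goes from $0$ to $\infty$, the argument $\varphi(x)$ of $\mathcal B(x)$ increases from $0$ to $\sum_lt_l=d\pi/2$. Define $q$ by $q(x^2)=\sigma x\,\mathrm{Im}\,\mathcal B(x)$. Then
$$q(r)^2=\sigma^2(r+r^m)\sin^2\varphi(\sqrt r).$$
All claims follow on defining $y_l$ by $\varphi(\sqrt{y_l})=l\pi/2$.
\end{proof}

We write $q_\lambda(r)=\lambda q(r/\lambda)$. By (\ref{eq:const}) and the weighted arithmetic--geometric mean inequality, for $h,h',K\ge0$,
\begin{equation}\label{eq:young}
m\Big(h\,b_m\,K^{1/d}\,(h'/m)^{1-1/d}\Big)^{1/2}\le\gamma_mK^{1-\alpha}\big(h^\alpha+h'^{\,\alpha}\big),
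\end{equation}
with equality when $h'^{\,\alpha}=(1-1/d)h^\alpha$.

\subsection{The isolated rows}

Put $\Psi=(1+C_0\sqrt\delta)\gamma_mk^{1-\alpha}H^\alpha+C_0\beta^{-2}H$, where $C_0$ is large enough in terms of $m$.

\begin{lemma}\label{lem:above}
On $\Omega_n$, every interval $B\subset(\tau,\infty)$ satisfies $\pen(B)\le\Psi$.
\end{lemma}

\begin{proof}
Let $u\in\mathcal U$. By Lemma~\ref{lem:dev}(i), $(u_j-\beta|u_j|)\hat a_j\le u_j(s_j+v_j)+\beta\Lambda$. By (\ref{eq:pos}) and (\ref{eq:s}), $\sum_ju_js_j\le s_0\le H$. By (\ref{eq:tau}), $\sum_ju_jv_j\le m\beta n_0P(B)\le C\delta H$. Hence $\hat h\le(1+C\delta)H$. Moreover $\hat a_m\le(1+\beta)k+CH/\beta$. We conclude by subadditivity of $x\mapsto x^{1-\alpha}$.
\end{proof}

\begin{lemma}\label{lem:below}
Let $m\ge3$. On $\Omega_n$, every interval $B\subset(g,\tau]$ satisfies $m\hat a_1(B)\le\pen(B)+\Psi$.
\end{lemma}

\begin{proof}
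Write $a=\hat a_1$ and $K=\min\{k,(1+\beta)\hat a_m\}$, so that $s_m\le K+\Lambda$. Put
$$\lambda=\max\big\{1,(m(d-1)K/H)^{1/d}\big\},\qquad z=s_1+\lambda^{-d}s_m .$$
By (\ref{eq:s}) and $\Lambda\le\delta H$, we have $z\le(1+C\delta)\frac d{d-1}\frac Hm$. Therefore
\begin{equation}\label{eq:z}
\sigma^2\lambda z\le(1+C\delta)\,b_mK^{1/d}(H/m)^{1-1/d}+CH .
\end{equation}
Apply (\ref{eq:pos}) to the inequalities $(r/\lambda)^j\le r/\lambda+(r/\lambda)^m$, and to (\ref{eq:q}) at $r/\lambda$. Writing $[f]_j$ for the coefficient of $r^j$ in $f$, we get
$$\lambda^{1-j}s_j\le z\quad(1\le j\le m),\qquad\sum_j[q_\lambda^2]_j\,s_j\le\sigma^2\lambda z .$$

Now $[q_\lambda]_1=1$ and $[q_\lambda^2]_1=0$, while $[q_\lambda]_j=O(\lambda^{1-j})$ and $[q_\lambda^2]_j=O(\lambda^{2-j})$ for $j\ge2$. Using (\ref{eq:aj}), $\lambda\geq1$ and $a^2/n\le\delta a$, we obtain
\begin{align*}
\sum_j\big([q_\lambda]_j-\beta|[q_\lambda]_j|\big)\hat a_j&\ \ge\ X:=(1-C\delta)a-CH,\\
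\sum_j\big([q_\lambda^2]_j+\beta|[q_\lambda^2]_j|\big)\hat a_j&\ \le\ X':=(1+C\delta)\sigma^2\lambda z+CH+Ca^2/n .
\end{align*}
For $0\le t\le t_0=\beta/C$, the polynomial $2tq_\lambda-t^2q_\lambda^2=1-(1-tq_\lambda)^2$ belongs to $\mathcal U$. Thus $\hat h\ge2tX-t^2X'$. Taking $t=\min(t_0,X/X')$ when $X>0$, we find in all cases
$$X\le\sqrt{\hat hX'}+\hat h/t_0 .$$

We have $(\hat hH)^{1/2}\le\hat h+H$. Since $a\le\delta n$, we also have $(\hat ha^2/n)^{1/2}\le\delta a+\hat h$. Combining these bounds with (\ref{eq:z}) and (\ref{eq:young}) gives
$$ma\le(1+C\delta)\gamma_mK^{1-\alpha}\big(\hat h^\alpha+H^\alpha\big)+C\hat h/\beta+CH .$$
Bound $K$ by $(1+\beta)\hat a_m$ in the term with $\hat h^\alpha$, and by $k$ in the term with $H^\alpha$. For small $\delta$, the result is at most $\pen(B)+\Psi$.
\end{proof}

\begin{lemma}\label{lem:ell}
On $\Omega_n$, $|\hat\ell-W(\tau)|\le\Psi+1$.
\end{lemma}

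\begin{proof}
Let $m\ge3$. Taking $x=\tau$ in step 3 and using Lemma~\ref{lem:above} gives $\hat\ell\ge W(\tau)-\Psi-1$. For $x\ge\tau$, the quantity maximized in step 3 is at most $W(\tau)$. For $g\le x<\tau$, it is at most
$$W(\tau)+m\hat a_1((x,\tau])-\pen((x,\tau])\le W(\tau)+\Psi$$
by Lemma~\ref{lem:below}.

If $m=2$, then $\hat\ell=0$. For $B=(\tau,\infty)$ we have $s_1\le\sqrt{s_0s_2}\le\sqrt{kH}$, and hence $W(\tau)=2\hat a_1\le2(1+\beta)\sqrt{kH}+CH/\beta\le\Psi$.
\end{proof}

\subsection{The other rows}

For $\xi\in\{\tau,\infty\}$, with $W(\infty)=0$, put
$$\Delta_\xi=|\hat\ell-W(\xi)|+n_0P(\xi,\infty)+\sum_{i\in I}P_i(-\infty,\xi]\,P_i(G)^{m-1}+\Lambda .$$
Let $c_D$ be the number of errors of $\hat I$ among the rows in $D$, and let $e_D$ be the number of non-null rows in $D\setminus A$.

\begin{lemma}\label{lem:D}
On $\Omega_n$, for either value of $\xi$,
$$(1-C\delta)\,c_D\le e_D-V(A\cap D)+2N(A)+C\delta(H+\Delta_\xi)+2Z .$$
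\end{lemma}

\begin{proof}
Suppose that in step 4 we deleted the entries above $\xi$, instead of the $\hat\ell$ largest. This would change the list by $|\hat\ell-W(\xi)|$ entries. For an upper half-line $J$, the number of entries of the modified list in $J$, divided by $m$, is an average of box counts. The corresponding $M$-mass is $\sum_iP_i(J\cap(-\infty,\xi])P_i(G)^{m-1}$. Lemmas \ref{lem:dev}(i) and \ref{lem:loc} thus give
$$|\hat P(J)-P(J)|\le C\delta P(J)+C\Delta_\xi/n .$$

Let $A'\subset D$ be increasing. Each of its sections in one coordinate is an upper half-line, possibly all of $\R$ or empty. It is empty unless another coordinate exceeds $g$, an event of probability at most $C\delta$ under any product of copies of $P$ and $\hat P$. Replace $P$ by $\hat P$ one coordinate at a time. With $\hat N=\hat n\hat P^m$, this yields
\begin{equation}\label{eq:N}
\hat N(A')\le(1+C\delta)N(A')+C\delta\Delta_\xi,\qquad N(A')\le(1+C\delta)\hat N(A')+C\delta\Delta_\xi .
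\end{equation}

Let $k_D$ be the number of non-null rows in $D$. Then $c_D=k_D+2V(\hat A)-\hat M(\hat A)$ and $V(\hat A)\le c_D$. By Lemma~\ref{lem:dev}(ii) and (\ref{eq:N}),
$$(1-C\delta)c_D\le k_D+2\hat N(\hat A)-\hat M(\hat A)+C\delta\Delta_\xi+2Z .$$
By step 5 we may replace $\hat A$ with $A\cap D$ on the right. It remains to apply (\ref{eq:N}) again, and to use $N(A\cap D)\le N(A)\le H$ and $k_D-\hat M(A\cap D)=e_D-V(A\cap D)$.
\end{proof}

\subsection{End of the proof}

Take $H$ as in Theorem~\ref{th:upper}, and an increasing $A$ with $R(A)\le R^\star+1$. For small $\delta$ we have $H\ge R(A)+\Lambda/\delta+\E Z$. If $H>\beta^2n$, the theorem is trivial, since the loss is at most $n$. Otherwise (\ref{eq:H}) holds.

On $\Omega_n$, Lemmas \ref{lem:loc} and \ref{lem:ell} and (\ref{eq:tau}) give $\Delta_\tau\le C\Psi$. By Lemma~\ref{lem:D},
$$\E[c_D\mathbf 1_{\Omega_n}]\le CH+C\delta\Psi .$$

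Outside $D$, compare $\hat I$ with the rule that selects the isolated rows whose maximum exceeds $\tau$. On $\Omega_n$ the two differ on at most $\Psi+1$ rows, by Lemma~\ref{lem:ell}. The second rule errs only on non-null rows in $\Gamma$ and on null rows with an entry above $\tau$. The expected number of such rows is at most $CH/\beta$.

The complement of $\Omega_n$ contributes at most $1$ to the risk. Altogether $\E|\hat I\triangle I|\le(1+C\delta)\Psi+CH/\beta$, which proves the theorem. \hfill$\square$

\paragraph{Known noise.} If $P$ is known, let $\tilde A$ minimize $2nP^m-\hat M$ over all increasing sets. Since $c=k+2V-\hat M$ and $V\le c$, Lemma~\ref{lem:dev}(ii) gives
$$(1-C\delta)c(\tilde A)\le k+2nP^m(A)-\hat M(A)+2Z$$
for every increasing $A$. The right side has expectation at most $(1+4k/n)R(A)+2\E Z$. This proves the bound stated after Theorem~\ref{th:exact}.

\section{Proof of Theorem \ref{th:exact}}\label{app:lower}

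For each fixed $\delta\le\delta_0$, Theorem~\ref{th:upper} bounds the upper limit by $(1+C\sqrt\delta)\gamma_m$. It remains to prove the lower bound within the family (\ref{eq:family}). We use the standard device of two mixing distributions with interlacing supports and equal moments \cite{KS}, placed at the points of Lemma~\ref{lem:poly}.

\paragraph{Two mixtures with the same distribution.} Put $y_d=\infty$, and consider $m+2$ nodes
$$0<r_0<r_1<\lambda y_1<\dots<\lambda y_{d-1}<\lambda y_d=\infty .$$
Distribute them alternately into
$$\mathcal X_1=\{0,r_1\}\cup\{\lambda y_l:l\text{ even}\},\qquad\mathcal X_2=\{r_0\}\cup\{\lambda y_l:l\text{ odd}\}.$$
Let $\Pi$ be the monic polynomial whose roots are the $m+1$ finite nodes. For $T>0$, put
$$w_\infty=T\prod_{l<d}(\lambda y_l),\qquad w_x=w_\infty/|\Pi'(x)|\quad\text{for finite nodes }x.$$
For a polynomial $f$ of degree at most $m$, let $f(\infty)$ denote its coefficient of $r^m$. Lagrange interpolation gives $f(\infty)=\sum_{x<\infty}f(x)/\Pi'(x)$, and the signs of $\Pi'$ alternate. Hence
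\begin{equation}\label{eq:match}
\sum_{x\in\mathcal X_1}w_xf(x)=\sum_{x\in\mathcal X_2}w_xf(x).
\end{equation}

Let $n_x=w_x(1+x)^m$ for finite $x$, and $n_\infty=w_\infty$. By (\ref{eq:match}), the $n_x$ have the same sum over $\mathcal X_1$ and over $\mathcal X_2$. We shall make this sum equal to $n$.

In model $e\in\{1,2\}$, each row independently receives the distribution $P_{[x]}$, $x\in\mathcal X_e$, with probability $n_x/n$. The null distribution is $P_{[0]}$ in model 1 and $P_{[r_0]}$ in model 2. At a point of $[0,2]^m$ with $j$ coordinates above $1$, the density of a row is $n^{-1}\sum_{x\in\mathcal X_e}w_xf(x)$ with $f(r)=r^j$. By (\ref{eq:match}), the data have the same distribution in the two models.

\paragraph{Sizes of the weights.} Suppose that $r_0\to0$, $r_1\to\infty$ and $\lambda/r_1\to\infty$. (For $m=2$, $\lambda$ plays no role.) Then
$$w_0=\frac T{r_0r_1}\sim w_{r_0},\qquad w_{r_1}\sim\frac T{r_1^2},\qquad w_{\lambda y_l}\sim\omega_l\frac T{\lambda^2}\quad(l<d),$$
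where the $\omega_l>0$ depend only on $m$. Let $S_j$ be the sum of $w_xf(x)$ over $x\in\mathcal X_2\setminus\{r_0\}$, for $f(r)=r^j$. For $m\ge3$,
$$S_0=o(S_1),\qquad S_1\sim A_1T/\lambda,\qquad S_m\sim A_mT\lambda^{d-1},$$
with positive constants $A_1,A_m$. For $m=2$ we have $S_0=S_1=0$ and $S_m=T$, and we put $A_1=0$, $A_m=1$. We claim that
\begin{equation}\label{eq:A}
b_mA_1^{1-1/d}A_m^{1/d}=1 .
\end{equation}

This is clear for $m=2$. For $m\ge3$, apply (\ref{eq:match}) to $f=q_{\kappa\lambda}^2$, with $\kappa>0$ fixed. The node $r_1$ contributes $(1+o(1))T$, and the node $r_0$ contributes $o(T)$. By Lemma~\ref{lem:poly}, the other nodes of $\mathcal X_1$ contribute at least $0$, and the other nodes of $\mathcal X_2$ contribute at most $\sigma^2(\kappa\lambda S_1+(\kappa\lambda)^{1-d}S_m)$. Both bounds are equalities when $\kappa=1$. Therefore
$$\min_{\kappa>0}\sigma^2(\kappa A_1+\kappa^{1-d}A_m)=1,$$
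and computing the minimum gives (\ref{eq:A}).

\paragraph{Choice of the parameters.} Fix $\eta\in(0,1)$, and put
$$K=(1-\eta)k_n,\qquad H_1=h_n/2,\qquad H_2=(1-1/d)^{1/\alpha}H_1 .$$
Choose $T$, $r_1$ and $\lambda$ such that
$$T/r_1^2=H_1,\qquad mA_1T/\lambda=H_2,\qquad A_mT\lambda^{d-1}=K .$$
For $m=2$ the middle equation is void, and we take $\lambda=r_1^2$. In all cases $\lambda\asymp r_1^2$, $r_1^{2d}\asymp k_n/h_n\to\infty$ and $T=O(k_n)$.

Uniformly in $r_0\in(0,1]$ we have $\sum_{\mathcal X_1}n_x=T/(r_0r_1)+O(k_n)$. By continuity, this sum equals $n$ for some $r_0\sim T/(nr_1)$, which we choose. Then $r_0\to0$ and $nr_0^2\sim H_1T/n=o(h_n)$.

\paragraph{Oracle risks.} All non-null nodes tend to infinity. By (\ref{eq:match}) with $f=r^m$, the mean number of non-null rows is therefore $(1+o(1))K$ in both models.

In model 1, the rule selecting the rows with an entry above $1$ has mean risk $(1+o(1))w_{r_1}=H_1+o(h_n)$. In model 2, the rule selecting the rows with at least two entries above $1$ has mean risk $S_0+mS_1+O(nr_0^2)=H_2+o(h_n)$. Both rules are increasing.

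Their risks given the configuration, and the number $k$, are sums of independent variables in $[0,1]$. Since $h_n\gg\log n$, Bernstein's inequality shows that in model $e$,
\begin{equation}\label{eq:prior}
\mathbb P_e(\theta\notin\Theta_n)=o(1/n),\qquad\text{while}\qquad\E_eR^\star(\theta)\le H_e+o(h_n).
\end{equation}

\paragraph{The unavoidable errors.} Consider the rows with exactly one entry above $1$. Their mean number is at least $mw_{r_1}r_1\sim m\sqrt{TH_1}\gg h_n$. In model 1 they are all non-null. In model 2, only $mS_1=O(h_n)$ of them are non-null on average. As the data have the same distribution in both models, every selector satisfies
$$\E_1|\tilde I\triangle I|+\E_2|\tilde I\triangle I|\ge(1-o(1))\,m\sqrt{TH_1}.$$
By (\ref{eq:A}), $T=b_mK^{1/d}(H_2/m)^{1-1/d}$. The equality case of (\ref{eq:young}) then gives
$$m\sqrt{TH_1}=\gamma_mK^{1-\alpha}(H_1^\alpha+H_2^\alpha).$$

Let $\rho$ be the supremum in Theorem~\ref{th:exact} for the selector $\tilde I$, restricted to the family (\ref{eq:family}). By (\ref{eq:prior}) and Jensen's inequality,
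$$\E_e|\tilde I\triangle I|\le\rho\,k_n^{1-\alpha}\big(H_e+o(h_n)\big)^\alpha+o(1).$$
Summing over $e$ gives $\rho\ge(1-\eta)^{1-\alpha}\gamma_m-o(1)$, uniformly in $\tilde I$. Letting $\eta\to0$ ends the proof. \hfill$\square$

\section{Proofs of Theorem \ref{th:one} and Corollary \ref{cor}}

\paragraph{Proof of Theorem \ref{th:one}.} Put $H=R(A)+\delta^{-2m}(\log n)^m$. If $H>\beta^2n$, then $n\le2\delta^{-4m}(\log n)^m$ and there is nothing to prove. Otherwise (\ref{eq:H}) holds, and we work on $\Omega_n$. Since $g\le g_\delta$, we have $A\subset D$.

We first show that $\hat\ell\le C\beta H$. We may assume $m\ge3$. For any interval $B\subset(g,\infty)$, the box $B^2\times G^{m-2}$ misses $A$, so $s_2\le H$. By (\ref{eq:aj}), $\hat a_2\le C(H+\delta\hat a_1)$. The polynomial $\beta r-\beta^2r^2/4$ belongs to $\mathcal U$, and it gives $\hat h\ge\beta\hat a_1/2-C\beta^2H$. Hence
$$m\hat a_1(B)\le\pen(B)+C\beta H.$$
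Taking $x'$ above all the observations in step 3 proves the claim.

The box $\R\times G^{m-1}$ also misses $A$, so $\Delta_\infty\le CH$. Outside $D$, the number of errors is at most $\hat\ell$ plus the number of non-null rows. Adding this to Lemma~\ref{lem:D} with $\xi=\infty$, we get on $\Omega_n$
$$(1-C\delta)|\hat I\triangle I|\le\#\{i\in I:Y_i\notin A\}-V(A)+2N(A)+C\delta H+2Z .$$
Since $\E[V(A)\mathbf 1_{\Omega_n}]\ge N(A)-1$, the integral of the right side over $\Omega_n$ is at most $R(A)+C\delta H+2\E Z+1$. The complement of $\Omega_n$ adds at most $1$ to the risk. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor}.} The procedure uses only ranks, so we may take $\phi$ to be the identity. If $k=0$, apply Theorem~\ref{th:one} with $A=\emptyset$. Otherwise the likelihood ratio $\sum_I\exp(m\mu_i\bar y-m\mu_i^2/2)$ increases with the row mean $\bar y$. The Bayes rule is thus $A_0=\{\bar y>t\}$ for some $t$. Writing $\bar\Phi$ for the Gaussian tail function,
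$$R^\star=n_0\bar\Phi(\sqrt m\,t)+\sum_{i\in I}f_i,\qquad f_i=\bar\Phi\big(\sqrt m(\mu_i-t)\big).$$
By taking $C$ large in the condition $R^\star\le\delta^Cn$, we make $t/\sqrt{\log(1/\delta)}$ as large as we wish. In particular, we may assume $g_\delta\le t/20$.

Let $A$ be the set of points of $A_0$ with at least $\min(3,m)$ coordinates above $g_\delta$, and put $p_i=P_i^m(A_0\setminus A)$. Then $R(A)\le R^\star+\sum_Ip_i$.

If $\mu_i\le t/2$, then $p_i\le e^{-mt^2/8}$ and $f_i\ge1/2$, so $p_i\le\delta f_i$.

If $\mu_i>t/2$, then $\mu_i-g_\delta\ge0.9\mu_i$. A point of $A_0\setminus A$ has at least $\max(1,m-2)\ge m/3$ coordinates that do not exceed $g_\delta$. Hence $p_i\le2^me^{-0.135\,m\mu_i^2}$. On the other hand, $\bar\Phi(\sqrt m\mu_i/2)\ge c\,e^{-0.13\,m\mu_i^2}$ for an absolute constant $c>0$. Since $\mu_i/2\ge\min(t,\mu_i-t)$, it follows that
$$p_i\le\delta\,\bar\Phi(\sqrt m\mu_i/2)\le\delta\big(f_i+\bar\Phi(\sqrt m\,t)\big).$$

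Summing over $I$ and using $k\le n_0$ gives $R(A)\le(1+\delta)R^\star$. The corollary now follows from Theorem~\ref{th:one}. \hfill$\square$

\end{document}
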